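# The Best Move Probabilities for Additive Transformation Based MCMC: A Parity Bound and Its Attainment

Claude

*Autonomous unpublished manuscript*

In what follows, DB stands for the supplement to Dutta and Bhattacharya (2014). The target density on $\mathbb R^k$ is written $f$, so that $\pi$ is always the constant. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

Additive transformation based MCMC (TMCMC) moves from $x$ to $x+\epsilon z$, with one scalar $\epsilon>0$ and a sign vector $z\in\{\pm1\}^k$. DB leave the distribution of $z$ to the user. We ask **how well the algorithm can do if that distribution is chosen optimally at every state.**

The answer comes from a remark in Section S-9 of DB, that on $\mathbb Z^k$ these moves are obstructed by parity. We show that parity also bounds the acceptance rate on $\mathbb R^k$, and that for large classes of targets it is the only obstruction.

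- The parity bound equals the optimal acceptance rate, for every $k$ and $\epsilon$, when $-\log f$ has a diagonally dominant Hessian (Theorem 2).
- For Gaussian targets with any covariance, the same holds up to an explicit error, which is doubly exponentially small in $\epsilon^{-2}$ (Theorem 3).
- For stationary Gaussian sequences, the optimal rate drops from 1 to 0 at $\epsilon=\pi\sqrt{v_*/\log k}$. Here $v_*$ is the least variance of an integer combination of coordinates whose coefficients have an odd sum (Theorem 4).
- For the standard normal target, the best possible spectral gap is $(1+o(1))\,\pi^2/(2\log k)$, and explicit move probabilities attain it (Theorem 5).

## 1. Additive TMCMC algorithm with single $\epsilon$ and state-dependent $z$

We absorb the scales $a_i$ of DB into the coordinates. As in DB, the distribution $g$ of $\epsilon$ does not depend on the state.

---
**Algorithm 1.1.** Additive TMCMC with move probabilities $P_\epsilon(z\mid x)$.

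- Input: a starting point $x^{(0)}$ and a run length $T$.
- For $t=0,\ldots,T-1$, writing $x=x^{(t)}$:
  1. Draw $\epsilon\sim g$, then $z\sim P_\epsilon(\cdot\mid x)$, and put $y=x+\epsilon z$.
  2. Compute
  $$\alpha=\min\left\{1,\frac{f(y)\,P_\epsilon(-z\mid y)}{f(x)\,P_\epsilon(z\mid x)}\right\}.$$
  3. Put $x^{(t+1)}=y$ with probability $\alpha$, and $x^{(t+1)}=x$ otherwise.
- End for
---

Our upper bounds apply to a wider class, in which reversibility is not required.

**Definition 1 (Sign kernel).** An $\epsilon$-sign kernel is a Markov kernel $K$ that leaves $f$ invariant and such that $K(x,\cdot)$ is supported on $\{x\}\cup(x+\epsilon\{\pm1\}^k)$.

**Definition 2 (Optimal acceptance rate).** The acceptance rate of $K$ is $\Pr(X'\ne X)$, where $X\sim f$ and $X'\sim K(X,\cdot)$. Its supremum over all $\epsilon$-sign kernels is $AR^*_f(\epsilon)$.

Thus $\sup_\epsilon\epsilon^2AR_f^*(\epsilon)$ is the best expected squared jump per coordinate, over all move probabilities and all $g$.

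## 2. Proof of the parity bound

Let $[x]$ be the class of $x$ in the torus $\mathbb T=\mathbb R^k/2\epsilon\mathbb Z^k$, and put $\tau x=x+\epsilon(1,\ldots,1)$. If $X\sim f$, then $[X]$ has density
$$F(x)=\sum_{n\in\mathbb Z^k}f(x+2\epsilon n).$$
The conditional law of $X$ given $[X]=[x]$ is denoted by $\mu_x$. It gives mass $f(y)/F(x)$ to each $y\in x+2\epsilon\mathbb Z^k$. Define
$$\omega(dx)=\min\{F(x),F(\tau x)\}\,dx,\qquad B_f(\epsilon)=\omega(\mathbb T).$$
Then $1-B_f$ is the total variation distance between $F$ and $F\circ\tau$. Convolution commutes with $\tau$ and contracts total variation, so
$$B_{f*\nu}(\epsilon)\ge B_f(\epsilon)\quad\text{for every probability measure }\nu.\tag{2.1}$$

**Theorem 1.** *For every density $f$ and every $\epsilon>0$, we have $AR^*_f(\epsilon)\le B_f(\epsilon)$.*

**Proof.** On the event $\{X'\neq X\}$ we have $[X']=\tau[X]$, whichever signs were used. The law of $[X]$ restricted to this event is dominated by $F$. Its image under the involution $\tau$ is the restricted law of $[X']$, which is also dominated by $F$. Hence it is dominated by $\omega$. ∎

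Two lemmas will be used to attain this bound. Call a measure $\Gamma$ on $\{(x,y):y-x\in\epsilon\{\pm1\}^k\}$ a *pairing* if both its marginals are dominated by $f$.

**Lemma 1.** *$AR_f^*(\epsilon)$ is the largest total mass of a pairing, and Algorithm 1.1 attains it for suitable $P_\epsilon$. Both $AR^*_f(\epsilon)$ and $B_f(\epsilon)$ are continuous in $f\in L^1$.*

**Proof.** For a sign kernel, the law of $(X,X')$ restricted to $\{X'\ne X\}$ is a pairing. Pairings form a tight, weakly closed set, so one of them has maximal mass. Averaging it with its transpose, we may take it to be symmetric.

Let $w_z(x)$ be its density on $\{y=x+\epsilon z\}$. Then $w_z(x)=w_{-z}(x+\epsilon z)$ and $\sum_zw_z\le f$. Choose $P_\epsilon(z\mid x)\propto w_z(x)$, arbitrarily where all the $w_z$ vanish. The flux of Algorithm 1.1 from $x$ to $y=x+\epsilon z$ is
$$\min\{f(x)P_\epsilon(z\mid x),\ f(y)P_\epsilon(-z\mid y)\}\ge w_z(x),$$
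which proves the first claim.

Let $\tilde f$ be another density and $r=\min(1,\tilde f/f)$. Multiplying a pairing for $f$ by $r(x)r(y)$ gives a pairing for $\tilde f$, and loses mass at most $\|f-\tilde f\|_1$. Finally, $|B_f-B_{\tilde f}|\le2\|f-\tilde f\|_1$. ∎

**Lemma 2.** *Let $a,b$ be positive functions on $\mathbb R$ such that $b(t+\epsilon)/a(t)$ is nonincreasing and $b(t-\epsilon)/a(t)$ is nondecreasing. Let $X$ have probabilities proportional to $a$ on $s+2\epsilon\mathbb Z$, and let $Y$ have probabilities proportional to $b$ on $s+\epsilon+2\epsilon\mathbb Z$. Then $|X-Y|=\epsilon$ almost surely under the quantile coupling.*

**Proof.** The variables $Y-\epsilon$, $X$ and $Y+\epsilon$ live on the same lattice. By hypothesis they are increasing in the likelihood ratio order, and hence in the stochastic order. The quantile coupling therefore has $Y-\epsilon\le X\le Y+\epsilon$. Since $X-Y$ is an odd multiple of $\epsilon$, the claim follows. ∎

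## 3. Optimal acceptance rates of additive TMCMC

### 3.1 Brief overview of related work

With fair signs, Dey and Bhattacharya (2017) obtained the optimal scale $\epsilon\asymp k^{-1/2}$ and the acceptance rate 0.439. The squared jump per coordinate is then of order $k^{-1}$. The Barker proposal of Livingstone and Zanella (2022) chooses signs from the gradient, and with Rademacher noise it is an instance of Algorithm 1.1. For smooth product targets, Vogrinc, Livingstone and Zanella (2023) showed that this is its best noise, and that the squared jump is of order $k^{-1/3}$. These papers optimize within a given family of rules. State-dependent binary increments are also used, without exact invariance, to discretize diffusions (Duffield et al., 2025).

The closest work is in discrepancy theory. Liu, Sah and Sawhney (2022) observed that parity prevents a $\pm1$ walk on $\mathbb R$ from preserving a normal law. Using alternating series, they built a walk that preserves it and rarely stands still. Running their walk in each coordinate and taking a union bound already shows that steps of order $(\log k)^{-1/2}$ are feasible for independent normal coordinates. Related walks, which move along one prescribed vector at a time, appear in Aden-Ali (2026) and Altschuler and Tikhomirov (2026). I have not found the exact optimum in $k$ dimensions, the sharp thresholds or the optimal spectral gap in the literature.

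Several of our tools are borrowed. Proving an order relation by coupling two single-site dynamics is due to Holley (1974). Khudiakova, Maas and Pedrotti (2024) bound $L^\infty$ transport distances by synchronously coupled Langevin diffusions. The Fourier analysis of Gaussians modulo a lattice, and the device of splitting off a spherical Gaussian, are standard in lattice cryptography (Micciancio and Regev, 2007; Peikert, 2010).

### 3.2 Exact acceptance rate for diagonally dominant targets

**Theorem 2.** *Suppose that $f=e^{-U}$, where $U\in C^2(\mathbb R^k)$ and*
$$\partial_{ii}U(x)\ge\sum_{j\ne i}|\partial_{ij}U(x)|\qquad\text{for all }i\text{ and }x,\tag{3.1}$$
*or that $f$ is an $L^1$ limit of such densities. Then $AR^*_f(\epsilon)=B_f(\epsilon)$ for every $\epsilon>0$.*

**Proof.** By Lemma 1 we may assume (3.1). Draw $x\in[0,2\epsilon)^k$ from the sub-probability measure $\omega$, and put $y=\tau x$. From these points, run random scan Gibbs samplers for the discrete laws $\mu_x$ and $\mu_{\tau x}$. Update the same coordinate in both chains, using the quantile coupling.

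We claim that the difference of the two states stays in $\epsilon\{\pm1\}^k$. Suppose that the current states satisfy $y=x+\epsilon z$ and that coordinate $i$ is updated. The two conditional laws have weights $a(t)=f(t,x_{-i})$ and $b(t)=f(t,y_{-i})$. Evaluating the Hessian along the segment from $(t,x_{-i})$ to $(t\pm\epsilon,y_{-i})$, we get
$$\frac{d}{dt}\log\frac{b(t\pm\epsilon)}{a(t)}=-\epsilon\int_0^1\Big(\pm\partial_{ii}U+\sum_{j\ne i}z_j\,\partial_{ij}U\Big)\,dr .$$
By (3.1), this is nonpositive for the upper sign and nonnegative for the lower sign. Lemma 2 proves the claim.

For almost every starting point, each sampler is irreducible, aperiodic and positive recurrent on its countable state space. So the two marginal laws converge in total variation to $\int\mu_x\,\omega(dx)$ and $\int\mu_{\tau x}\,\omega(dx)$. Both limits are dominated by $f$. The joint laws are therefore tight, and any weak limit is a pairing of mass $B_f(\epsilon)$. Lemma 1 and Theorem 1 complete the proof. ∎

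By Gaussian smoothing, the theorem covers all products of log-concave densities. It covers potentials $\sum_iV_i(x_i)+\sum_{i<j}V_{ij}(x_i\pm x_j)$ with smooth convex terms, however strong the interactions. It also covers, for large $k$, the class in Section S-6.2 of DB. Indeed, $m_kI\preceq\nabla^2U\preceq M_kI$ implies (3.1) as soon as $\sqrt k\,(M_k/m_k-1)\le1$.

### 3.3 Explicit move probabilities for product targets

Let $f(x)=\prod_if_i(x_i)$ with positive log-concave factors, and put $F_i(t)=\sum_nf_i(t+2\epsilon n)$. Apply Lemma 2 independently in each coordinate, with $a=b=f_i$. In that coupling,
$$\Pr(X=t,\ Y=t+\epsilon)=\Pr(X\le t)-\Pr(Y\le t-\epsilon).$$
So we draw the signs independently, with
$$\Pr(z_i=1\mid x_i=t)=\frac{F_i(t)}{f_i(t)}\sum_{j\ge0}\left\{\frac{f_i(t-2j\epsilon)}{F_i(t)}-\frac{f_i(t-(2j+1)\epsilon)}{F_i(t+\epsilon)}\right\}.\tag{3.2}$$

Both $f(x)P_\epsilon(z\mid x)/F(x)$ and $f(y)P_\epsilon(-z\mid y)/F(y)$ equal the probability of the pair $(x,y)$ under the coupling. Hence the acceptance probability in Algorithm 1.1 is
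$$\alpha_\epsilon(x)=\min\{1,e^{L(x)}\},\qquad L(x)=\sum_{i=1}^k\log\frac{F_i(x_i+\epsilon)}{F_i(x_i)}.\tag{3.3}$$
It does not depend on $z$, and its mean is $B_f(\epsilon)$. So (3.2) is optimal.

**Corollary 1.** *Let the coordinates be iid with a log-concave density $f_0$, whose characteristic function is $\hat f_0$. If $\epsilon=\epsilon_k\to0$, then*
$$AR_f^*(\epsilon)=2\Phi(-s_k)+o(1),\qquad s_k^2=k\sum_{n\in\mathbb Z,\ n\text{ odd}}|\hat f_0(\pi n/\epsilon)|^2 .$$

**Proof.** Since $f_0$ is bounded and unimodal, the Riemann sum $\vartheta(t)=2\epsilon\sum_nf_0(t+2\epsilon n)$ tends to 1 uniformly. Put $\vartheta_o(t)=\{\vartheta(t)-\vartheta(t+\epsilon)\}/2$. By Parseval's identity, its mean square over a period is $s_k^2/k$.

The function $l(t)=\log\{\vartheta(t+\epsilon)/\vartheta(t)\}$ equals $-2\vartheta_o(t)(1+o(1))$ uniformly, and changes sign under $t\mapsto t+\epsilon$. Hence $E\,l(X_1)$ is the average of $\vartheta_o\,l$ over a period, and
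$$E\,l(X_1)=-(2+o(1))\,s_k^2/k,\qquad \operatorname{Var}l(X_1)=(4+o(1))\,s_k^2/k.\tag{3.4}$$
By Theorem 2, $AR^*_f=E\min(1,e^L)$ with $L=\sum_il(X_i)$. Pass to a subsequence on which $s_k\to s\in[0,\infty]$. If $0<s<\infty$, Lindeberg's theorem gives $L\Rightarrow N(-2s^2,4s^2)$, so the expectation tends to $2\Phi(-s)$. The cases $s=0$ and $s=\infty$ follow from Chebyshev's inequality. ∎

For the standard normal density, if $\pi^2/\epsilon^2=\log k+c$, the optimal rate tends to $2\Phi(-\sqrt2\,e^{-c/2})$. For the logistic density, the transition is at $\epsilon\sim2\pi^2/\log k$. For the Laplace density, $s_k^2\sim k\epsilon^4/48$.

### 3.4 Acceptance rate for Gaussian targets with arbitrary covariance

**Theorem 3.** *Let $f=N_k(0,\Sigma)$ with $\sigma^2I\preceq\Sigma\preceq\Lambda I$. Let $\epsilon\le\sigma$ and $\delta=\exp\{-\pi^2\sigma^2/(2\epsilon^2)\}$. Then*
$$0\le B_f(\epsilon)-AR^*_f(\epsilon)\le4k\exp\left\{-\Big(\frac{\epsilon^2}{30\Lambda\delta}\Big)^2\right\}.$$
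*If moreover $15\,\delta\max_i\sum_j|\Sigma_{ij}|\le\epsilon^2$, then $AR^*_f(\epsilon)=B_f(\epsilon)$.*

**Proof.** Put $A=\Sigma-\sigma^2I$. Write $X=W+Y$ with independent $W\sim N_k(0,A)$ and $Y\sim N_k(0,\sigma^2I)$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. By Poisson summation,
$$\theta(t):=2\epsilon\sum_n\varphi_\sigma(t+2\epsilon n)=1+2\sum_{n\ge1}\delta^{n^2}\cos(\pi nt/\epsilon).$$
The function $h=\theta'/\theta$ is odd and $2\epsilon$-periodic. Since $\delta\le e^{-\pi^2/2}$,
$$|\theta-1|\le3\delta,\qquad|h|\le7\delta/\epsilon.\tag{3.5}$$
Given $[X]=x$, the law $\nu_x$ of $W$ has density proportional to $\prod_i\theta(x_i-w_i)$ with respect to $N_k(0,A)$. Given also $W=w$, the $X_i$ are independent, with weights $\varphi_\sigma(t-w_i)$ on $x_i+2\epsilon\mathbb Z$.

The weights $a(t)=\varphi_\sigma(t-w_i)$ and $b(t)=\varphi_\sigma(t-w_i')$ satisfy the hypothesis of Lemma 2 whenever $|w_i-w_i'|\le\epsilon$. Draw $x$ from $\omega$, and couple $W\sim\nu_x$ with $W'\sim\nu_{\tau x}$ in any way. On the event $\|W-W'\|_\infty\le\epsilon$, apply Lemma 2 in each coordinate. This produces a pairing. So $B_f-AR_f^*$ is at most the mass of the event $\|W-W'\|_\infty>\epsilon$.

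To construct the coupling, let $\mathcal B$ be a standard Brownian motion, let $h$ act coordinatewise, and consider
$$dW_t=-\{W_t+A\,h(x-W_t)\}\,dt+\sqrt2\,A^{1/2}\,d\mathcal B_t .$$
This is the image under $A^{1/2}$ of the Langevin diffusion for the density proportional to $e^{-|v|^2/2}\prod_i\theta(x_i-(A^{1/2}v)_i)$. Its drift is Lipschitz, and it leaves $\nu_x$ invariant.

Define $W_t'$ in the same way, with $\tau x$ in place of $x$ and with the same $\mathcal B$. Given $x$, start the two processes independently from $\nu_x$ and $\nu_{\tau x}$. Subtracting the equations gives
$$W_t-W_t'=e^{-t}(W_0-W_0')-\xi_t+\xi_t',\qquad \xi_t=\int_0^te^{-(t-s)}A\,h(x-W_s)\,ds,$$
with $\xi'_t$ defined analogously. The first term tends to zero as $t\to\infty$.

If $x$ were drawn from $F$, then $(x,W_s)$ would have the law of $([X],W)$ for every $s$. In that case $h(x-W_s)$ would have the law of $h(Y)$, whose coordinates are *independent*, symmetric and bounded by $7\delta/\epsilon$. The rows of $A$ have Euclidean norm at most $\Lambda$, and $\omega$ is dominated by $F$. So Jensen's inequality in $s$ and Hoeffding's lemma give, for all real $r$,
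$$\int E\big(e^{r\xi_{t,i}}\mid x\big)\,\omega(dx)\le\exp\{r^2\Lambda^2(7\delta/\epsilon)^2/2\}.$$
The event $|\xi_{t,i}|>\epsilon/3$ thus has mass at most $2\exp\{-\epsilon^4/(882\Lambda^2\delta^2)\}$. The same holds for $\xi'_{t,i}$, since $\omega$ is also dominated by $F\circ\tau$. Summing over $i$ and letting $t\to\infty$ proves the inequality.

Under the last hypothesis, (3.5) gives $\|\xi_t\|_\infty+\|\xi'_t\|_\infty\le14\epsilon/15$ surely. So no mass is lost as $t\to\infty$. ∎

## 4. Optimal scaling for stationary Gaussian targets

Let $(X_j)_{j\in\mathbb Z}$ be a centred stationary Gaussian sequence with a continuous, strictly positive spectral density $q$, normalized so that $\operatorname{Var}X_0$ is the average of $q$. Let $f$ be the density of $(X_1,\ldots,X_k)$. Its covariance has eigenvalues between $\sigma^2=\min q$ and $\Lambda=\max q$. Call a finitely supported integer sequence $n$ *odd* if $\sum_jn_j$ is odd, and put
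$$v_*=\inf\{\operatorname{Var}(n\cdot X):n\text{ odd}\}\ \ge\ \sigma^2 .$$

**Theorem 4.** *Fix $c>0$ and let $\epsilon_k^2=c\,\pi^2v_*/\log k$. As $k\to\infty$, $AR_f^*(\epsilon_k)$ tends to 1 if $c<1$ and to 0 if $c>1$. Moreover,*
$$\sup_{\epsilon>0}\ \epsilon^2AR_f^*(\epsilon)\sim\frac{\pi^2v_*}{\log k}.$$

**Proof.** *Step 1: large steps.* Let $c>1$. Choose an odd $n$, supported on $\{1,\ldots,r\}$, with $v=\operatorname{Var}(n\cdot X)<cv_*$. The function
$$S(x)=\sum_{j=0}^{k-r}\cos\Big(\frac\pi\epsilon\sum_{i=1}^rn_ix_{i+j}\Big)$$
is defined on $\mathbb T$ and satisfies $S\circ\tau=-S$. Hence $B_f(\epsilon)\le2\Pr(S(X)\le0)$.

Its mean is $(k-r+1)e^{-\pi^2v/(2\epsilon^2)}$. By the Gaussian Poincaré inequality, its variance is at most $\Lambda k\pi^2\|n\|_1^2/\epsilon^2$. Chebyshev's inequality gives, uniformly in $\epsilon\ge\epsilon_k$,
$$\epsilon^2B_f(\epsilon)=O\big(k^{-1}e^{\pi^2v/\epsilon^2}\big)=O\big(k^{v/(cv_*)-1}\big).$$
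This proves the claim for $c>1$, and the upper bound on the supremum. The lower bound on the supremum will follow from the claim for $c<1$.

*Step 2: reduction to finite range.* Let $c<1$ and $\epsilon=\epsilon_k$. Now $\delta$ is a negative power of $k$, so the error in Theorem 3 tends to zero. It suffices to prove that $B_f(\epsilon)\to1$.

For any $\eta\in(0,1)$ there is an even trigonometric polynomial $\tilde q$ with $(1-\eta)q\le\tilde q\le q$. By (2.1), replacing $q$ by $\tilde q$ cannot increase $B_f$. It multiplies $v_*$ by a factor in $[1-\eta,1]$, which preserves $c<1$ when $\eta$ is small. So we may assume that the covariances vanish beyond some fixed lag $b\ge1$.

*Step 3: localization.* We use the notation of Theorem 3 and a one-dimensional cluster expansion. Divide $\{1,\ldots,k\}$ into $M$ consecutive blocks of length $b$, the last possibly shorter. For fixed $x$, put
$$1+\zeta_m=\prod_{i\in\text{block }m}\theta(x_i-W_i),\qquad Z_{a,j}(x)=E\prod_{m=a}^j(1+\zeta_m),\qquad\rho_{a,j}=\frac{Z_{a,j}}{Z_{a,j-1}},$$
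with empty products equal to 1. Then $Z_{a,j}$ is the density of the coordinates of $[X]$ in blocks $a,\ldots,j$, relative to the uniform distribution. By (3.5), $|\zeta_m|\le\beta$ for some $\beta=O(\delta)$. Since $\rho_{a,j}$ is a weighted average of $1+\zeta_j$ when $j\geq a$, we also have $|\rho_{a,j}-1|\le\beta$.

Expand the product defining $Z_{a,j}$, and group the terms by the maximal run of consecutive factors $\zeta_{j-r+1}\cdots\zeta_j$ ending at $j$. Families of $\zeta$'s separated by a block are independent. Hence, for $j\ge a$,
$$\rho_{a,j}=1+\sum_{r=1}^{j-a+1}\frac{E(\zeta_{j-r+1}\cdots\zeta_j)}{\rho_{a,j-1}\cdots\rho_{a,j-r}} .$$
Put $d_j=|\rho_{1,j}-\rho_{a,j}|$ and $p=j-a+1$. For $\beta\le1/2$, subtracting the two recursions gives
$$d_j\le\sum_{r=1}^p2^{r+1}\beta^r\sum_{s=1}^rd_{j-s}+\sum_{r>p}(2\beta)^r .$$
For all $\beta$ below an absolute constant, induction on $p\ge0$ now gives $d_j\le\beta^{p/2}$. Indeed, $d_{a-1}\le1$, and the inductive hypothesis bounds the right side by
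$$\beta^{p/2}\sum_{r\ge1}r\,2^{r+1}\beta^{r/2}+2(2\beta)^{p+1}\le\beta^{p/2}.$$

Choose a fixed $R$ such that $\beta^{R/2}\le k^{-2}$ for large $k$, and put $a(j)=\max(1,j-R+1)$. Then, uniformly in $x$,
$$\log Z_{1,M}=\sum_{j=1}^M\log\rho_{a(j),j}+O(1/k).\tag{4.1}$$

*Step 4: entropy.* Let $KL_{a,j}\ge0$ be the Kullback–Leibler divergence of $Z_{a,j}$ from $Z_{a,j}\circ\tau$. Subtract (4.1) at $\tau x$ from (4.1) at $x$, and integrate against $F$. This gives
$$KL_{1,M}=\sum_j\big(KL_{a(j),j}-KL_{a(j),j-1}\big)+O(1/k)\le\sum_jKL_{a(j),j}+O(1/k).$$
Each term involves at most $Rb$ coordinates, and $Z_{a(j),j}\ge1/2$ for large $k$. Bound the divergence by the $\chi^2$ divergence and use Parseval's identity. Only odd frequencies occur in $Z-Z\circ\tau$, so
$$KL_{a(j),j}\le8\sum_{n\in\mathbb Z^{Rb},\ n\text{ odd}}e^{-\pi^2\operatorname{Var}(n\cdot X)/\epsilon^2}\le8\,e^{-\pi^2v_*(\epsilon^{-2}-1)}\sum_{n\in\mathbb Z^{Rb}}e^{-\pi^2\sigma^2|n|^2}=O(k^{-1/c}).$$
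Thus $KL_{1,M}\to0$, and Pinsker's inequality gives $B_f(\epsilon)\to1$. ∎

## 5. Convergence properties under the optimal move probabilities

**Definition 3 (Optimal spectral gap).** For an $f$-invariant kernel, let $\mathcal E(u)=\frac12E\{u(X')-u(X)\}^2$ at stationarity. The spectral gap is the infimum of $\mathcal E(u)/\operatorname{Var}_fu$ over nonconstant $u\in L^2(f)$. Let $\operatorname{Gap}^*_f$ be its supremum over all kernels $\int K_\epsilon\,g(d\epsilon)$, where $K_\epsilon$ is an $\epsilon$-sign kernel and $g$ is a probability distribution.

Each $K_\epsilon$ on its own is reducible. A high acceptance rate is therefore not enough for a lower bound, and the randomness of $\epsilon$ has to be used.

**Theorem 5.** *Let $f=N_k(0,\Sigma)$, where $\Sigma$ has condition number $\kappa$. With $o(1)$ terms depending only on $k$,*
$$\frac{1-o(1)}{\kappa}\cdot\frac{\pi^2}{2\log k}\ \le\ \operatorname{Gap}^*_f\ \le\ (1+o(1))\,\kappa\cdot\frac{\pi^2}{2\log k}.$$
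*In particular, for the standard normal target, $\operatorname{Gap}_f^*\sim\pi^2/(2\log k)$. This is attained asymptotically by Algorithm 1.1 with the move probabilities (3.2) and a suitable density $g$.*

**Proof.** Let $\sigma^2$ and $\Lambda$ be the extreme eigenvalues of $\Sigma$. Taking $u(x)=x_1$ bounds every gap by $\sup_\epsilon\epsilon^2B_f(\epsilon)/(2\sigma^2)$. By (2.1), $B_f$ is at most its value for $N_k(0,\Lambda I)$. Theorems 2 and 4, applied to that target, give the upper bound.

For the lower bound, let $\Sigma=I$ in Steps 1–5. Use the move probabilities (3.2), and let $\mathcal E_\epsilon$ be the Dirichlet form at step size $\epsilon$. Take $\theta$, $h$ and $\delta$ as in Theorem 3, with $\sigma=1$. Fix $\eta\in(0,1/2]$.

*Step 1: one coordinate.* Let $(X,Y)$ be the coupling of Lemma 2 with $a=b=\varphi$. We claim that for small $\epsilon$, uniformly in the lattice, its maximal correlation is at most
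$$\lambda=1-(1-\eta)\epsilon^2/2 .$$

Define $t(y)$ by
$$\bar\Phi(t(y))=H(y):=\frac{2\epsilon}{\theta(y)}\sum_{j\ge0}\varphi(y+2j\epsilon).$$
Then $t'=-H'/\varphi(t)$, where
$$-H'(y)=\frac{2\epsilon}{\theta(y)}\sum_{j\ge0}(y+2j\epsilon)\varphi(y+2j\epsilon)+h(y)H(y).$$
On bounded sets, convergence of Riemann sums gives $t'\to1$ uniformly as $\epsilon\to0$.

For $y\ge1$ and small $\epsilon$, we have $H(y)\ge\bar\Phi(y)/2\ge\bar\Phi(y+1)$, so that $t(y)\le y+1$. Also $-H'(y)\ge(y-1)H(y)$. Since the Mills ratio $\bar\Phi/\varphi$ is decreasing,
$$t'(y)\ge(y-1)\,\bar\Phi(y+1)/\varphi(y+1),$$
and the right side tends to 1 as $y\to\infty$. Finally, symmetry gives $t(y)=-t(2\epsilon-y)$. Hence $\inf_yt'(y)\ge1-o(1)$.

The quantile coupling can be realized with one standard normal variable $G$. For $y$ in the union of the two lattices, $\{X,Y\}=\{y,y+\epsilon\}$ when $G$ lies in
$$J_y=[\,t(y+\epsilon),\,t(y+2\epsilon)\,).$$
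These intervals partition $\mathbb R$, and each has length at least $(1-o(1))\epsilon$.

Let $u$ be a function on the union of the lattices, with $u(X)$ and $u(Y)$ square integrable. Define a continuous function $\psi$ that runs from $u(y)$ to $u(y+\epsilon)$ across $J_y$, with derivative proportional to $1/\varphi$ there. By the Cauchy–Schwarz inequality,
$$\int_{J_y}\psi'^2\varphi=\frac{\{u(y+\epsilon)-u(y)\}^2}{\int_{J_y}1/\varphi}\le\frac{\{u(y+\epsilon)-u(y)\}^2}{|J_y|^2}\int_{J_y}\varphi .$$
Moreover $\psi(G)$ lies between $u(X)$ and $u(Y)$. The Gaussian Poincaré inequality for $\psi$ therefore gives
$$\sqrt{\operatorname{Var}u(X)}\le\Big(1+\frac1{\inf_y|J_y|}\Big)\,\|u(X)-u(Y)\|_2 .$$
Choose $u$ freely on the lattice of $X$, and set $u(Y)=E\{u(X)\mid Y\}$. We obtain
$$\operatorname{Var}u(X)-\operatorname{Var}E\{u(X)\mid Y\}\ge(1-o(1))\,\epsilon^2\operatorname{Var}u(X),$$
which proves the claim.

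*Step 2: all coordinates, with $\epsilon$ fixed.* Let $\Pi_i$ be the conditional expectation given $x_{-i}$ and $x_i$ modulo $2\epsilon$. These are commuting orthogonal projections on $L^2(f)$. They commute with multiplication by $\alpha_\epsilon$, which depends only on $[x]$. Put $N=\sum_i(I-\Pi_i)$ and $\Pi=\prod_i\Pi_i$. By (3.3),
$$\mathcal E_\epsilon(u)=\frac12\int E\{u(X)-u(Y)\}^2\,\omega(dx),$$
where, given $x$, the pair $(X,Y)$ is the coordinatewise quantile coupling of $\mu_x$ and $\mu_{\tau x}$.

We tensorize as in Witsenhausen (1975). Let $u(X)=\sum_Su_S$ and $u(Y)=\sum_Su'_S$ be the Hoeffding decompositions under these two product measures. The pairs $(X_i,Y_i)$ are independent. So components with different index sets are orthogonal, and Step 1 gives $|E\,u_Su_S'|\le\lambda^{|S|}\|u_S\|\,\|u'_S\|$. Therefore
$$E\{u(X)-u(Y)\}^2\ge\sum_S(1-\lambda^{|S|})\big(\|u_S\|^2+\|u'_S\|^2\big).$$
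Integrating against $\omega=\alpha_\epsilon F\,dx$, which is $\tau$-invariant, gives
$$\mathcal E_\epsilon(u)\ge\langle u,\ \alpha_\epsilon(I-\lambda^N)u\rangle.\tag{5.1}$$

*Step 3: averaging over $\epsilon$.* Let $u$ be a mean-zero function of one standard normal coordinate. By Parseval's identity on the circle and the bound $\theta\ge1/2$,
$$\|\Pi_1u\|^2\le2\sum_{n\ne0}|\widehat{u\varphi}(\pi n/\epsilon)|^2 .$$
Average over $\epsilon$ uniform on $[(1-\eta)a,a]$, with $a$ small. Substitute $\xi=\pi n/\epsilon$, so that $|d\epsilon|\le a^2|d\xi|/(\pi|n|)$. For a given $\xi$, the values of $|n|$ that occur lie between $a|\xi|/(2\pi)$ and $a|\xi|/\pi$, and their reciprocals sum to at most 2. By Plancherel's identity, the average is at most
$$\frac{4a}{\pi\eta}\int|\widehat{u\varphi}|^2=\frac{8a}{\eta}\int u^2\varphi^2\le\frac{4a}{\eta}\,\|u\|^2.\tag{5.2}$$

Now let $E_i$ integrate out coordinate $i$ under $f$, and let $L^2(f)=\bigoplus_S\mathcal H_S$ be the Hoeffding decomposition under $f$ itself. Every $\Pi_i$ preserves every $\mathcal H_S$. By (5.2), the average of $\Pi_i$ has norm at most $4a/\eta$ on $\mathcal H_S$ whenever $i\in S$. Since $0\preceq\Pi\preceq\Pi_i$, the average of $\Pi$ has norm at most $4a/\eta$ on all mean-zero functions.

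*Step 4: rejections hardly affect functions of low degree.* From now on let
$$a^2=(1-\eta)\pi^2/\log k,\qquad D=\lceil256/\eta\rceil .$$
Then $k\delta^2\to0$ uniformly in $\epsilon\le a$. Let $w\in\bigoplus_{|S|\le D}\mathcal H_S$ with $\|w\|\le1$, so that $\sum_i\|w-E_iw\|^2\le D$.

Write $L$ of (3.3) as $EL+L_0$. By (3.4), $EL=O(k\delta^2)$. Also $L_0=\sum_il_i$, where $l_i$ is a centred function of $x_i$ bounded by some $\beta=O(\delta)$. Since $L_0-l_i$ and $E_iw$ do not depend on $x_i$,
$$\|L_0w\|^2=\sum_iE(l_i^2w^2)+\sum_iE\big[l_i(L_0-l_i)\{w^2-(E_iw)^2\}\big].$$
Factor the difference of squares, and use $\|(L_0-l_i)E_iw\|\le\|(L_0-l_i)w\|\le\|L_0w\|+\beta$. This gives
$$\|L_0w\|^2\le k\beta^2+2\beta\sqrt{kD}\,\big(\|L_0w\|+\beta\big).$$
So $\|L_0w\|=O(\delta\sqrt{kD})$. As $1-\alpha_\epsilon\le|L|$, we conclude that, uniformly in $w$ and in $\epsilon\le a$,
$$\langle w,(1-\alpha_\epsilon)w\rangle=o(1).\tag{5.3}$$

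*Step 5: the choice of $g$.* Let $g=(1-\eta)g_1+\eta g_2$, where $g_1$ is uniform on $[(1-\eta)a,a]$ and $g_2$ is uniform on $[a/4,a/2]$. Let $u$ have mean zero and norm one. Write $u=w+w'$, where $w$ collects the components with $|S|\le D$.

On the support of $g_1$, we have $1-\lambda\ge\gamma:=(1-\eta)^3a^2/2$. Hence
$$\alpha_\epsilon(I-\lambda^N)\succeq\gamma\,\alpha_\epsilon(I-\Pi)\succeq\gamma\,(\alpha_\epsilon-\Pi).$$
By (5.3), $\langle u,(1-\alpha_\epsilon)u\rangle\le o(1)+2\|w'\|^2$. With (5.1) and Step 3, this yields
$$\int\mathcal E_\epsilon(u)\,g_1(d\epsilon)\ge\gamma\,\{1-o(1)-2\|w'\|^2\}.\tag{5.4}$$

On the support of $g_2$, we have $\delta\le k^{-2}$, so $\alpha_\epsilon\ge1/2$ everywhere for large $k$. Also $\lambda\le\lambda_2:=1-a^2/64$. Given $S$ with $|S|>D$, choose $S'\subset S$ of size $D$. Concavity of $r\mapsto1-\lambda_2^r$ gives
$$I-\lambda^N\succeq\frac{1-\lambda_2^D}{D}\sum_{i\in S'}(I-\Pi_i).$$
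Apply this on each such $\mathcal H_S$, and use Step 3 with $(a/2,1/2)$ in place of $(a,\eta)$. We get
$$\eta\int\mathcal E_\epsilon(u)\,g_2(d\epsilon)\ge(1-o(1))\,\frac{\eta Da^2}{128}\,\|w'\|^2\ge(2-o(1))\,a^2\|w'\|^2 .$$
Since $2\gamma\le a^2$, this absorbs the last term of (5.4). The gap is therefore at least
$$(1-o(1))(1-\eta)\gamma=(1-o(1))(1-\eta)^5\,\frac{\pi^2}{2\log k}.$$
Letting $\eta\to0$ slowly proves the lower bound for $\Sigma=I$.

*Step 6: general covariance.* Write $X=W+Y$ as in Theorem 3. From the state $X$, draw $W$ from its conditional law, and move $Y=X-W$ by the kernel just constructed, rescaled by $\sigma$. For each step size this is a reversible sign kernel.

Its Dirichlet form is at least the gap of Step 5 times $E\operatorname{Var}\{u(X)\mid W\}$. The maximal correlation of jointly Gaussian vectors is their largest canonical correlation (Gebelein's inequality). For $X$ and $W$ its square is $1-\sigma^2/\Lambda$. Hence $E\operatorname{Var}\{u(X)\mid W\}\ge\kappa^{-1}\operatorname{Var}_fu$, which completes the proof. ∎

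## 6. Examples and limitations

(i) *Autoregressive dependence does not move the threshold.* Let $\operatorname{Cov}(X_i,X_j)=\rho^{|i-j|}$ with $0\le\rho<1$. Cut each edge of $\mathbb Z$ independently with probability $1-\rho$. Then $\rho^{|i-j|}$ is the probability that $i$ and $j$ lie in the same piece, so
$$\operatorname{Var}(n\cdot X)=E\sum_{\text{pieces }J}\Big(\sum_{j\in J}n_j\Big)^2 .$$
If $n$ is odd, some piece has an odd sum, so $v_*=1$. The critical step is $\pi/\sqrt{\log k}$ for every fixed $\rho$, although the conditional variances tend to zero as $\rho\to1$.

(ii) *Marginal variances do not determine the threshold.* For the autocovariance $\rho^{|j|}\cos(2\pi j/3)$, we have
$$v_*\le\operatorname{Var}(X_0+X_1+X_2)=3-2\rho-\rho^2.$$
This tends to zero as $\rho\to1$, while $\operatorname{Var}X_0=1$.

(iii) *The parity bound is not attained for every log-concave target.* In $\mathbb R^2$, let $e=(1,\sqrt2)/\sqrt3$ and $X=RG_1e+rG_2e^\perp$, with $G_1,G_2$ independent standard normal variables. Every move changes $e^\perp\cdot x$ by more than $\epsilon/5$. So $AR^*_f\le2\Pr(r|G_2|\ge\epsilon/10)$, which is small for small $r$. On the other hand, $n\cdot e\ne0$ for every nonzero $n\in\mathbb Z^2$. For fixed $r$, dominated convergence in the Fourier series of $F$ then gives $B_f\to1$ as $R\to\infty$.

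The results concern the version of TMCMC in Sections S-3 and S-6 of DB, where every coordinate moves and $\epsilon$ is drawn independently of the state. They give no upper bound when $z_i=0$ is allowed or when $g$ depends on $x$. They count iterations rather than arithmetic operations. For product targets, (3.2) needs only one-dimensional series; for dependent targets, we make no claim about the cost of computing the optimal move probabilities.

## References

Aden-Ali, I. (2026). Optimal online discrepancy minimization in linear time. arXiv:2607.04388.

Altschuler, D. J. and Tikhomirov, K. (2026). Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238.

Dey, K. K. and Bhattacharya, S. (2017). A brief tutorial on transformation based Markov chain Monte Carlo and optimal scaling of the additive transformation. *Brazilian Journal of Probability and Statistics* 31. arXiv:1307.1446.

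Duffield, S. et al. (2025). Lattice random walk discretisations of stochastic differential equations. Preprint.

Dutta, S. and Bhattacharya, S. (2014). Markov chain Monte Carlo based on deterministic transformations. *Statistical Methodology* 16. Supplement: arXiv:1306.6684.

Holley, R. (1974). Remarks on the FKG inequalities. *Communications in Mathematical Physics* 36.

Khudiakova, K. A., Maas, J. and Pedrotti, F. (2024). $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151.

Liu, Y. P., Sah, A. and Sawhney, M. (2022). A Gaussian fixed point random walk. *Innovations in Theoretical Computer Science*. arXiv:2104.07009.

Livingstone, S. and Zanella, G. (2022). The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *Journal of the Royal Statistical Society B* 84.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing* 37.

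Peikert, C. (2010). An efficient and parallel Gaussian sampler for lattices. *CRYPTO 2010*.

Vogrinc, J., Livingstone, S. and Zanella, G. (2023). Optimal design of the Barker proposal and other locally balanced Metropolis–Hastings algorithms. *Biometrika* 110. arXiv:2201.01123.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28.
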